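# ON THE LIMITS OF SEMIDEFINITE PROGRAMMING FOR GPS LOCALIZATION IN THE PLANE AND IN SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared least squares version of the GPS localization problem in $\mathbb R^n$ is solved exactly by a semidefinite program of size $n+3$. We show that the least squares (maximum likelihood) version has in general no exact semidefinite formulation, and no approximate one of size polylogarithmic in the inverse accuracy. The formulations considered are those in which the pseudoranges enter only the objective function. For every $n\ge2$ and every sufficiently large number of satellites, there is a nonempty open set of constellations on which accuracy $\varepsilon$, over a fixed bounded set of pseudoranges, requires size at least $c\varepsilon^{-\gamma}$. Here $\gamma>0$ is a small absolute constant. Size $O(\varepsilon^{-n-1})$ always suffices. The lower bound is proved with a nonnegativity constraint on the clock bias, and for $n\ge3$ also without it. The main tool is a lower bound of the same kind for nonnegative polynomials of degree six in two variables.

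**Key words.** GPS localization, nonlinear least squares, hidden convexity, semidefinite relaxation, extended formulations, nonnegative polynomials

**AMS subject classifications.** 90C22, 90C26, 90C90, 14P10

## 1. Introduction.

A receiver at an unknown position $x\in\mathbb R^n$, with an unknown clock bias $r$, measures pseudoranges

$$d_i\approx\|x-a_i\|-r,\qquad i=1,\dots,m, \tag{1.1}$$

to satellites at known positions $a_1,\dots,a_m$. Beck and Pan [1] studied two ways of estimating $(x,r)$. The least squares (LS) estimate minimizes the sum of the squared errors in (1.1), and it is the maximum likelihood estimate under independent, identically distributed Gaussian noise. The squared least squares (SLS) estimate applies least squares to the squared equations. Both problems are nonconvex. Beck and Pan showed that the SLS problem is a generalized trust region subproblem, so that its nonconvexity is only apparent. They remarked that no comparable reformulation seems to exist for the LS problem, and they asked whether it can be solved globally in an efficient way.

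The usual route to such a reformulation is semidefinite programming (SDP). Many semidefinite relaxations of maximum likelihood localization problems have been proposed; see, e.g., [2, 14, 19]. A relaxation that fails on an example can always be strengthened, for instance by moving up the moment hierarchy [12]. Examples therefore leave open whether *some* SDP is exact. Failing that, one may hope for an SDP of accuracy $\varepsilon$ whose size is polynomial in $\log(1/\varepsilon)$. This would be nearly as good, and it is what happens when the second-order cone is approximated by linear programs [3].

We prove that both hopes fail, already for $n=2$ and $n=3$. For an open set of constellations with many satellites, every $\varepsilon$-accurate SDP formulation of the LS problem of [1] has size at least a fixed positive power of $1/\varepsilon$. The constraints of the SDP may depend arbitrarily on the satellites and on $\varepsilon$, but not on the pseudoranges. No complexity assumption is used. The result concerns SDP formulations and not all algorithms. Indeed, for a fixed rational constellation, bisection and real quantifier elimination [16] approximate the optimal value in time polynomial in $\log(1/\varepsilon)$ and the length of the data. The dependence of SDP formulations on the accuracy is thus exponentially worse than necessary.

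The closest earlier result is the theorem of Scheiderer [17] that certain convex semialgebraic sets, among them the cone of nonnegative sextics in two affine variables, have no exact semidefinite representation. Fawzi [7] gave an elementary proof. Both arguments show that a representation would produce smooth square roots near a generic point, and then shrink a nonnegative polynomial that is not a sum of squares toward that point. They give no rate. Lower bounds for approximate formulations, such as those of Lee, Raghavendra, and Steurer [13] and of Gharibian, Hecht, and Rudolph [8], concern families of growing dimension.

For GPS localization we need a rate in two variables. We keep the shrinking idea of [17, 7], and from [13] the general plan of reducing an arbitrary factorization to squares of low degree. The reduction itself is different: it averages the factorization along a random line, over a sequence of length scales.

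In section 2 we define the formulations and state the main theorem. Section 3 gives upper bounds for the SLS and LS problems. In section 4 we prove the lower bound for sextics in two variables, and in section 5 we show that these polynomials occur as local models of the LS objective at its global minimum. The averaging lemma is proved in the appendix.

## 2. Problem formulation and main result.

We call the points $a_i$ *anchors* and the tuple $(a_1,\dots,a_m)$ a *constellation*. As in [1], the pseudoranges are normalized by $\min_i d_i=0$, and the LS problem is

$$\operatorname{opt}(d)=\inf_{x\in\mathbb R^n,\ r\ge0}F_d(x,r),\qquad F_d(x,r)=\sum_{i=1}^m(\|x-a_i\|-d_i-r)^2. \tag{GPS$_{\rm ls}$}$$

The data range over a bounded set

$$\mathcal D(\bar d)=\{d\in[0,\bar d]^m:\ \min_i d_i=0\}.$$

We write $\mathbb S^k_+$ for the cone of positive semidefinite $k\times k$ matrices, and $\langle A,B\rangle=\operatorname{tr}(AB)$. The following definition is adapted from [4].

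**DEFINITION 2.1.** *Fix a constellation, a set $\mathcal D$ of data vectors, and $\varepsilon\ge0$. An $\varepsilon$-accurate SDP formulation of size $k$ consists of*

- *the intersection $\mathcal S$ of $\mathbb S^k_+$ with an affine subspace,*
- *a point $Y(x,r)\in\mathcal S$ for each feasible pair $(x,r)$, and*
- *an affine function $\mathcal L_d$ on $\mathcal S$ for each $d\in\mathcal D$,*

*such that for all $d\in\mathcal D$, all feasible $(x,r)$, and all $Y\in\mathcal S$,*

$$|\mathcal L_d(Y(x,r))-F_d(x,r)|\le\varepsilon,\qquad \mathcal L_d(Y)\ge\operatorname{opt}(d)-\varepsilon. \tag{2.1}$$

*The formulation is exact if $\varepsilon=0$.*

The value $\inf_{\mathcal S}\mathcal L_d$ is then within $\varepsilon$ of $\operatorname{opt}(d)$. The maps $(x,r)\mapsto Y(x,r)$ and $d\mapsto\mathcal L_d$ need not be continuous or computable. Linear and second-order cone constraints are included as diagonal blocks.

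For example, introduce variables $\rho_i\ge0$ with $\rho_i^2=\|x-a_i\|^2$, so that $F_d$ becomes quadratic. Every moment relaxation of the resulting problem, strengthened by any valid constraints that do not involve $d$, is a formulation in this sense. Its accuracy is its largest relaxation gap over $\mathcal D$.

**THEOREM 2.2.** *There is an absolute constant $\gamma>0$ with the following property. For every $n\ge2$ and every $m\ge m_0(n)$, there exist a nonempty open set $\mathcal O\subset(\mathbb R^n)^m$ and constants $c,\bar d>0$ such that, for every constellation in $\mathcal O$ and every $\varepsilon\in(0,1)$, every $\varepsilon$-accurate SDP formulation of* (GPS$_{\rm ls}$) *over $\mathcal D(\bar d)$ has size*

$$k\ge c\,\varepsilon^{-\gamma}.$$

*In particular, there is no exact formulation of any size. For $n\ge3$ the same holds when the constraint $r\ge0$ is omitted.*

The proof gives $\gamma=1/30820$, and we have not tried to optimize this value. We use formulations only through the following standard consequence of duality; see [10].

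**LEMMA 2.3.** *If an affine function $\mathcal L$ is nonnegative on $\mathcal S\ne\emptyset$, then there is $B\in\mathbb S^{k+1}_+$ such that $\mathcal L(Y)=\langle\operatorname{diag}(Y,1),B\rangle$ for all $Y\in\mathcal S$.*

*Proof.* Restrict to the smallest face of $\mathbb S_+^k$ that contains $\mathcal S$. This face is a semidefinite cone in which $\mathcal S$ is strictly feasible. Conic duality gives $\mathcal L(Y)=\langle Y,B_0\rangle+\beta$ on $\mathcal S$, with $B_0\succeq0$ and $\beta\ge0$. Take $B=\operatorname{diag}(B_0,\beta)$. ∎

## 3. Upper bounds.

### 3.1. The SLS problem.

The SLS problem is

$$\inf_{x\in\mathbb R^n,\ r\in\mathbb R}\ \sum_{i=1}^m\big(\|x-a_i\|^2-(r+d_i)^2\big)^2. \tag{GPS$_{\rm sls}$}$$

Definition 2.1 applies to it with the obvious changes. For comparison with Theorem 2.2, we restate the reformulation of [1] in these terms.

**PROPOSITION 3.1.** *For every constellation,* (GPS$_{\rm sls}$) *has an exact SDP formulation of size $n+3$ over $\mathcal D=\mathbb R^m$.*

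*Proof.* Each residual is linear in $w=(w_0,x,r,\alpha)$, where $w_0=1$ and $\alpha=\|x\|^2-r^2$. The objective is therefore $w^TH_dw$ with $H_d\succeq0$. Define $D$ by $w^TDw=\|x\|^2-r^2-w_0\alpha$, and take

$$\mathcal S=\{Y\succeq0:\ Y_{00}=1,\ \langle D,Y\rangle=0\},\qquad Y(x,r)=ww^T,\qquad \mathcal L_d=\langle H_d,\cdot\rangle.$$

Every $Y\succeq0$ with $\langle D,Y\rangle=0$ is a sum of matrices $ww^T$ with $w^TDw=0$ [18]. A term with $w_0\ne0$ contributes at least $w_0^2$ times the optimal value. The other terms contribute a nonnegative amount. The numbers $w_0^2$ sum to one, which gives (2.1). ∎

### 3.2. The LS problem.

A power of $1/\varepsilon$ is always enough, so only the exponent in Theorem 2.2 can be improved.

**PROPOSITION 3.2.** *For every constellation and every $\bar d$, problem* (GPS$_{\rm ls}$)*, with or without the constraint $r\ge0$, has $\varepsilon$-accurate SDP formulations over $\mathcal D(\bar d)$ of size $O(\varepsilon^{-n-1})$ as $\varepsilon\to0$.*

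*Proof.* Let $\mathcal E$ be the set of vectors $e=(\|x-a_i\|-r)_{i}$ with $(x,r)$ feasible, so that $F_d=\|e-d\|^2$. Choose $R_0\ge\|d\|+\sqrt{\operatorname{opt}(d)}$ for all $d\in\mathcal D(\bar d)$. The set $\{e\in\mathcal E:\|e\|\le R_0\}$ is bounded and semialgebraic, of dimension at most $n+1$. It therefore has a $\delta$-net $e^1,\dots,e^p$ with $p=O(\delta^{-n-1})$ [20].

Use blocks $Y_0,\dots,Y_p\in\mathbb S_+^{m+1}$. Let $\lambda_l$ be the upper left entry of $Y_l$, and put $N_l(d)=\|(-d,I)Y_l^{1/2}\|_F$. The square $N_l(d)^2$ is linear in $Y_l$. Impose

$$\sum_l\lambda_l=1,\qquad N_0(0)^2\ge R_0^2\lambda_0,\qquad N_l(e^l)^2\le\delta^2\lambda_l\quad(l\ge1),$$

and let $\mathcal L_d=\sum_lN_l(d)^2$. A vector $e\in\mathcal E$ is represented by placing $(1,e)(1,e)^T$ in a suitable block and zero in the others. Then $\mathcal L_d=F_d$.

At every feasible point the triangle inequality gives $N_l(d)\ge\sqrt{\lambda_l}\,(\sqrt{\operatorname{opt}(d)}-\delta)$ for all $l$. Hence $\mathcal L_d\ge\operatorname{opt}(d)-2R_0\delta$. Take $\delta=\varepsilon/(2R_0)$. The size, including slack variables, is $(p+1)(m+2)$. ∎

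## 4. A lower bound for polynomials in two variables.

Write $z=(s,y)\in\mathbb R^2$. The norm of a polynomial is the sum of the absolute values of its coefficients. For $\tau>0$, let $\mathcal Q_\tau$ be the set of polynomials $q$ of degree at most six such that

- $q\ge0$ on $\mathbb R^2$,
- $q$ contains only monomials $s^iy^j$ with $i+2j\le8$, and
- $\|q-y^4\|\le\tau$.

**THEOREM 4.1.** *For every $\tau>0$ there is $c_\tau>0$ with the following property. If $\varepsilon>0$ and the maps $A:[-1,1]^2\to\mathbb S_+^k$ and $B:\mathcal Q_\tau\to\mathbb S_+^k$ satisfy*

$$|\langle A(z),B(q)\rangle-q(z)|\le\varepsilon\qquad\text{for all }z\text{ and }q, \tag{4.1}$$

*then $k\ge c_\tau\,\varepsilon^{-1/6164}$.*

Two variables are the fewest for which such a statement can hold, since nonnegative univariate polynomials are sums of squares.

### 4.1. Three ingredients.

In this section $C$ denotes absolute constants. A *step function* is a function that is constant on the cells of a finite partition into axis-parallel rectangles.

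The first ingredient says that every space of step functions becomes smooth when it is averaged near a suitable line. Two features matter. The bound in (c) does not depend on $L$, and it involves only the size of the function near the line.

**LEMMA 4.2.** *Let $N\ge1$ be an integer, $L\ge2$, $H=50NL^{14}$, and $\mathcal R=[-3N,3N]\times[-H,H]$. Let $U$ be a linear space of step functions on $\mathcal R$ of dimension at most $K$. Then there exist an affine function $\ell$ with $|\ell|\le H$ on $[-3N,3N]$, numbers $s_i=s_0+i$, and linear maps $G_i:U\to C^6(\mathbb R)$, $i=1,\dots,N$, such that the sets*

$$T_i=\{(s,y):\ |s-s_i|\le1,\ |y-\ell(s)|\le43\}$$

*lie in $\mathcal R$ and the following hold for all $\varphi\in U$.*

(a) *If $\varphi\ge0$, then $G_i\varphi\ge0$ on $\mathbb R$.*

(b) *For $|t|\le1$, the number $G_i\varphi(t)$ is the integral of $\varphi$ against a probability measure that is independent of $\varphi$ and supported on*
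$$\{(s,y):\ |s-s_i|\le2/L,\ |y-\ell(s)-t|\le28/L\}.$$

(c) *For all $t\in\mathbb R$, $\ |(G_i\varphi)^{(6)}(t)|\le C\sqrt N\,K^{14}\sup_{T_i}|\varphi|$.*

*Proof.* See the appendix. ∎

The second ingredient is a classical factorization theorem.

**THEOREM 4.3** (see [5]). *If a real symmetric matrix polynomial $P(t)$ of degree at most $2p$ is positive semidefinite for all $t\in\mathbb R$, then $P(t)=V(t)V(t)^T$ for a real rectangular matrix polynomial $V$ of degree at most $p$.*

The third ingredient is the sextic

$$\Psi(s,T)=T^2\big(T-Q(s)\big)^2+\frac T4+\frac1{64},\qquad Q(s)=1+100s^2. \tag{4.2}$$

It is nonnegative. This is clear for $T\ge0$, and for $T<0$ we have $\Psi\ge(T+1/8)^2$.

It is not a sum of squares. If $\Psi=\|W(s,T)\|^2$ for a polynomial vector $W$, then $(W(s,Q(s))-W(s,0))/Q(s)$ would be a polynomial vector that is nonzero at $s=0$ and tends to zero at infinity. The underlying obstruction is that the line $T=0$ and the parabola $T=Q(s)$ meet only at nonreal points. It is familiar from sums of squares on reducible curves [15]. Below we turn the decay of this quotient into a bound on the rank of a matrix.

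### 4.2. Proof of Theorem 4.1.

The polynomials in $\mathcal Q_\tau$ are uniformly Lipschitz on $[-1,1]^2$. Sampling $A$ on a fine grid, we may assume that its entries are step functions and that (4.1) holds with $2\varepsilon$. Put

$$N=10k^2,\qquad \sigma=c_1k^{-27},\qquad L=C_1\sigma^{-4},\qquad H=50NL^{14},$$

where $c_1$ is a small and $C_1$ a large absolute constant. Let $\vartheta\in(0,1)$ be a small constant depending on $\tau$.

*Step 1: Choice of the polynomials.* On $\mathcal R$ define $\tilde A(s,y)=A(s/(3N),\vartheta y/H)$. Apply Lemma 4.2 to the span of the entries of $\tilde A$, with $K=k^2$. For $j=1,\dots,N$ and $t=y-\ell(s)$, set

$$g_j(s,y)=\sigma^4\,\Psi(s-s_j,\,t/\sigma)=t^2\big(t-\sigma Q(s-s_j)\big)^2+\frac{\sigma^3t}4+\frac{\sigma^4}{64}.$$

If $c_1$ is small, then $\sigma Q(s-s_j)$ and its derivative are bounded by one for $|s|\le3N$. This has two consequences.

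First, $g_j$ and its gradient in the variables $(s,t)$ are bounded by $C$ on every $T_i$.

Second, since also $|\ell|\le H$, the nonnegative polynomial

$$q_j(s,y)=(\vartheta/H)^4\,g_j(3Ns,\,Hy/\vartheta)$$

satisfies $\|q_j-y^4\|\le C\vartheta$. It has only the permitted monomials, so $q_j\in\mathcal Q_\tau$ for small $\vartheta$. With $B_j=(H/\vartheta)^4B(q_j)$ we obtain

$$|\langle\tilde A,B_j\rangle-g_j|\le\varepsilon':=2\varepsilon(H/\vartheta)^4\qquad\text{on }\mathcal R. \tag{4.3}$$

We will derive a contradiction from the assumption

$$\varepsilon'\le\sigma^4/200. \tag{4.4}$$

This proves the theorem. Indeed, $H$ is a constant times $k^{1514}$, so the negation of (4.4) says that $\varepsilon$ exceeds a constant depending on $\tau$ times $k^{-6164}$.

*Step 2: Reduction to matrix polynomials.* Let $A_i(t)$ be the result of applying $G_i$ to each entry of $\tilde A$. By Lemma 4.2(a), $A_i(t)\succeq0$ for all real $t$. By Lemma 4.2(b), (4.3), and the gradient bound,

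$$\big|\langle A_i(t),B_j\rangle-\sigma^4\Psi(i-j,t/\sigma)\big|\le\varepsilon'+\frac CL\le\frac{2\sigma^4}{200}\qquad(|t|\le1), \tag{4.5}$$

provided that $C_1$ is large.

There is a matrix $\bar A_i$ in the convex hull of the finite set $\tilde A(T_i)$ such that $\tilde A(z)\preceq k\bar A_i$ for all $z\in T_i$. To see this, as in [11], restrict the matrices to the sum of their ranges and maximize the determinant over the convex hull. The optimality condition gives $\operatorname{tr}(\bar A_i^{-1}\tilde A(z))\le k$. By (4.3) and the bound on $g_j$,

$$\langle\bar A_i,B_j\rangle\le C\qquad\text{for all }i,j. \tag{4.6}$$

Apply Lemma 4.2(c) to the functions $w^T\tilde Aw$, $w\in\mathbb R^k$. This gives $\pm A_i^{(6)}(t)\preceq\Lambda\bar A_i$ on $\mathbb R$, with $\Lambda=Ck^{30}$. Define

$$P_i(t)=\sum_{l=0}^5\frac{t^l}{l!}A_i^{(l)}(0)+\Lambda t^6\bar A_i .$$

By Taylor's theorem,

$$0\preceq A_i(t)\preceq P_i(t)\preceq A_i(t)+2\Lambda t^6\bar A_i\qquad(t\in\mathbb R).$$

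Let $t=\sigma T$ with $0\le T\le101N^2$. If $c_1$ is small, then $|t|\le1$ and, by (4.6),

$$2\Lambda t^6\langle\bar A_i,B_j\rangle\le Ck^{54}\sigma^6\le\sigma^4/200.$$

By Theorem 4.3, $\sigma^{-4}P_i(\sigma T)=V_i(T)V_i(T)^T$ for a matrix polynomial $V_i$ of degree at most three. Together with (4.5), this yields

$$\Big|\,\|B_j^{1/2}V_i(T)\|_F^2-\Psi(i-j,T)\Big|\le\frac3{200}<\frac1{64}\qquad(0\le T\le101N^2). \tag{4.7}$$

*Step 3: A matrix of both small and full rank.* The quotient $W_i(T)=(V_i(T)-V_i(0))/T$ is a matrix polynomial of degree at most two. Put $Q_{ij}=Q(i-j)$ and define the $N\times N$ matrix

$$E_{ij}=\|B_j^{1/2}W_i(Q_{ij})\|_F^2=\big\langle W_i(Q_{ij})W_i(Q_{ij})^T,B_j\big\rangle .$$

For fixed $i$, the matrix $W_i(Q_{ij})W_i(Q_{ij})^T$ is a polynomial in $j$ of degree at most eight. Hence $E_{ij}=\sum_{l=0}^8\langle C_{il},\,j^lB_j\rangle$ for $k\times k$ matrices $C_{il}$ that do not depend on $j$. It follows that

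$$\operatorname{rank}E\le9k^2<N. \tag{4.8}$$

On the other hand, (4.2) and (4.7) give

$$\|B_j^{1/2}V_i(0)\|_F^2\le\frac1{32},\qquad \frac{Q_{ij}}4\le\|B_j^{1/2}V_i(Q_{ij})\|_F^2\le\frac{Q_{ij}}4+\frac1{32}.$$

Since $Q_{ii}=1$ and $Q_{ij}\ge1$, the triangle inequality shows that

$$E_{ii}\ge\Big(\frac12-\frac1{\sqrt{32}}\Big)^2>\frac1{10},\qquad 0\le E_{ij}\le\frac1{Q_{ij}^2}\Big(\frac{\sqrt{Q_{ij}}}2+\frac2{\sqrt{32}}\Big)^2\le\frac1{Q_{ij}}.$$

The off-diagonal entries in each row therefore sum to at most $\pi^2/300<1/10$. Thus $E$ is strictly diagonally dominant and so nonsingular. This contradicts (4.8). ∎

## 5. Polynomials as local models of (GPS$_{\rm ls}$).

We now show that, for suitable constellations, every $q\in\mathcal Q_\tau$ is a local model of the LS objective. Matching Taylor coefficients is not enough. Lemma 2.3 applies only to lower bounds that hold on the whole feasible set, so the model must describe the *global* minimum.

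**PROPOSITION 5.1.** *Let $n\ge2$ and let $m$ be sufficiently large. There exist a nonempty open set $\mathcal O$ of constellations, a closed disc $\Delta\subset\mathbb R^2$ centered at the origin, a map $X:\Delta\to\mathbb R^n$, and constants $\tau,M,C,\bar d>0$ such that the following hold for every constellation in $\mathcal O$.*

(i) *For $z\in\Delta$, the number $r_z=\frac1m\sum_i\|X(z)-a_i\|-\frac34$ is positive.*

(ii) *For every $q\in\mathcal Q_\tau$ there exist $d\in\mathcal D(\bar d)$ and $\beta\le\operatorname{opt}(d)$ with*
$$|F_d(X(z),r_z)-\beta-Mq(z)|\le C\|z\|^{10}\qquad(z\in\Delta). \tag{5.1}$$

*If $n\ge3$, then $\beta$ is a lower bound for $F_d$ on all of $\mathbb R^n\times\mathbb R$.*

### 5.1. A range-difference model.

Write $x=(u,v)\in\mathbb R^2\times\mathbb R^{n-2}$, and identify $\mathbb R^2$ with the plane $v=0$. Put

$$R=\|u\|,\qquad u^0=(1,0),\qquad D_a(u)=\|u-a\|-R\quad(a\in\mathbb R^n).$$

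Note that $|D_a|\le\|a\|$. Let $\Omega=\{u:R\ge1/2\}$ if $n=2$, and $\Omega=\mathbb R^2$ if $n\ge3$.

Let $\mathcal J$ be the space of polynomials in $z$ of degree at most nine with no constant term. For a smooth function $g$, let $Jg\in\mathcal J$ be the Taylor polynomial of degree nine of $g-g(0)$ at the origin.

A *chart* is a smooth diffeomorphism $\chi$, with $\chi(0)=u^0$, from a closed disc $\Delta$ centered at the origin onto a subset of $\{\|u-u^0\|\le1/10\}$. Given a chart and $\tau>0$, put $\Theta=\{\theta\in\mathcal J:\|\theta\|\le2\tau\}$. We call a family of functions $g_\theta:\Omega\to\mathbb R$, $\theta\in\Theta$, *admissible* if $g_\theta(\chi(z))$ is smooth in $(z,\theta)$ and the following hold.

(A1) $\inf\{g_\theta(u)-g_\theta(u^0):\ \theta\in\Theta,\ u\in\Omega\setminus\chi(\operatorname{int}\Delta)\}>0$.

(A2) For all $\theta\in\Theta$, the tenth derivative of $g_\theta\circ\chi$ in every unit direction is positive throughout $\Delta$.

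(A3) For all $\theta\in\Theta$, $\ \|J(g_\theta\circ\chi)-y^4-\theta\|<\tau$.

Additive constants do not affect these conditions. The conditions are also preserved by perturbations that are small, uniformly in $\theta$, both in the supremum norm on $\Omega$ and in $C^{10}(\chi(\Delta))$.

**LEMMA 5.2.** *For some chart and some $\tau>0$, there is an admissible family of finite sums*

$$g_\theta(u)=\sum_iw_i\big(D_{a_i}(u)-\delta_i(\theta)\big)^2, \tag{5.2}$$

*where the weights $w_i$ are positive rationals, the offsets $\delta_i$ are affine functions with $\delta_i\ge-1/2$ on $\Theta$, and $a_i\notin\chi(\Delta)$. The collection of triples $(a_i,w_i,\delta_i)$ is invariant under the reflection $v\mapsto-v$.*

*Proof.* Identifying $\mathbb R^2$ with $\mathbb C$, we will use the expansion

$$|1-\zeta|=\sum_{i,j\ge0}b_ib_j\,\zeta^i\bar\zeta^j\quad(|\zeta|<1),\qquad b_i=(-1)^i\binom{1/2}{i}\ne0. \tag{5.3}$$

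Let $S=\{a\in\mathbb R^2:\|a\|\le1/4\}$ if $n=2$, and $S=\{a\in\mathbb R^3:2\le\|a\|\le4\}\subset\mathbb R^n$ if $n\ge3$. A *density* is a continuous real function on $S$. When $n\ge3$ we require it to be even in the third coordinate.

*Step 1: Three kinds of limits.* Up to additive constants, each of the following functions is a limit of sums of the form (5.2) with positive real weights. In each case the convergence holds in $C^{10}$ on $\{\|u-u^0\|\le1/10\}$.

(a) The function $-\int_SD_a\,\psi_\theta(a)\,da$, where $\psi_\theta$ is a positive density that is affine in $\theta$. Approximate the integral by a symmetric Riemann sum with coefficients $p_i(\theta)>0$, and use

$$w\big(D_{a_i}-p_i/(2w)\big)^2=-p_iD_{a_i}+wD_{a_i}^2+\text{const}$$

with $w\to0$. The convergence is uniform on $\mathbb R^2$.

(b) The function $\alpha_1R^2-\alpha_2R$, where $\alpha_1>0$. Let $\mu=3\alpha_2/(4\alpha_1)$. Take the four anchors $(\pm L,0)$ and $(0,\pm L)$, each with weight $\alpha_1/6$ and offset $L-\mu$. As $L\to\infty$, the sum converges locally uniformly to

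$$\frac{\alpha_1}6\big(4(R-\mu)^2+2R^2\big)=\alpha_1R^2-\alpha_2R+\text{const}.$$

For each $u$, one of the four anchors satisfies $a^Tu\ge0$, and for this anchor

$$L+R-\|u-a\|\ge\frac{LR}{L+R}\ge\frac12\min(L,R).$$

Hence the sum is as large as we wish whenever $R$ and $L$ are both large.

(c) For $n=2$, the function $-\alpha_3R^{-1}-R^{-2}+\frac12R^{-3}$. Let $k_\lambda$ be the mean of $D_a$ over the vertices of a regular hexagon of radius $\lambda$ centered at the origin. By (5.3),

$$k_\lambda=\frac{\lambda^2}{4R}+\frac{\lambda^4}{64R^3}+O\Big(\frac{\lambda^6}{R^5}\Big).$$

The mean of $(D_a-\delta)^2$ over these vertices is $\lambda^2+\delta^2-2(R+\delta)k_\lambda$. A hexagon of radius $\lambda$, with offset $-1/2$ and total weight $32\lambda^{-4}$, therefore contributes

$$8\lambda^{-2}R^{-1}-R^{-2}+\tfrac12R^{-3}+\text{const}+O(\lambda^2).$$

A hexagon of radius $\lambda^2$, with offset $1$ and total weight $2\lambda^{-4}(8\lambda^{-2}+\alpha_3)$, contributes

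$$-(8\lambda^{-2}+\alpha_3)R^{-1}+\text{const}+O(\lambda^2).$$

Add the two and let $\lambda\to0$. The convergence is uniform on $\Omega$.

It now suffices to find an admissible family that is a sum of one function of each kind, omitting (c) when $n\ge3$. Indeed, (A2) and (A3) pass to the approximating sums. So does (A1), because the functions in (a) and (c) are bounded on $\Omega$ and the sums in (b) are uniformly large far from the origin. Finally, each term of (5.2) is bounded, so the weights can be made rational by a small change.

*Step 2: A function with a flat minimum.* We first find such a sum $\Phi^0$, with a constant positive density $\psi^0$, that is nonnegative and tends to infinity with $R$.

For $n=2$, start from

$$f_0(R)=\frac{(R-1)^4(R+\frac12)}{R^3}=R^2-\frac72R+4-\frac1R-\frac1{R^2}+\frac1{2R^3}.$$

The function $f_1=-\int_SD_a\,da$ depends only on $R$, and it is smooth and bounded for $R\ge1/2$. Let $p$ be the cubic Taylor polynomial of $Rf_1(R)$ at $R=1$. Then $f_1-p/R$ is $O((R-1)^4)$ near $1$ and $O(R^2)$ at infinity, so $|f_1-p/R|\le Cf_0$ on $\Omega$. For small $\psi^0>0$, the function

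$$\Phi^0=f_0+\psi^0\,(f_1-p/R)$$

has the required form and lies between $f_0/2$ and $2f_0$. Its zero set is the unit circle. In this case put $\mathcal N=\{1/2\le R\le2\}$.

For $n\ge3$, the mean of $\|u-a\|$ over the sphere $\|a\|=\lambda$ in $\mathbb R^3$ equals

$$\lambda+\frac{R^2}{3\lambda}-\frac{[R-\lambda]_+^3}{3\lambda R}.$$

Take $\psi^0=1$, $\alpha_1=\int_S(3\|a\|)^{-1}da$, and $\alpha_2=\int_Sda$. Up to a constant, the resulting sum is

$$\Phi^0=\int_S\frac{[R-\|a\|]_+^3}{3\|a\|R}\,da .$$

Its zero set is the disc $R\le2$. In this case put $\mathcal N=\{R\le3\}$.

In both cases $\Phi^0$ is bounded below by a positive constant on $\Omega\setminus\mathcal N$.

*Step 3: Perturbations of the density.* Let $\mathcal V$ be the space of functions $-\int_SD_a\psi(a)\,da$, where $\psi$ is a density of arbitrary sign. For $n\ge3$ we require in addition that $\int\psi=0$ and that $\psi$ vanish for $\|a\|\le7/2$. The members of $\mathcal V$ are bounded on $\mathbb R^2$ and smooth on $\mathcal N$.

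We claim that $\mathcal V$ is dense in $C^{10}(\mathcal N)$. (A similar phenomenon for fractional Laplacians is the subject of [6].) Let $\mathcal T$ be a continuous linear functional that annihilates $\mathcal V$.

If $n=2$, then $\mathcal T(D_a)=0$ for $a\in S$. By (5.3) with $\zeta=a/u$, the functional annihilates $|u|u^{-i}\bar u^{-j}$ for all $i,j\ge1$. Thus it annihilates $|u|^{-1}$ times every polynomial in $1/u$ and $1/\bar u$. These functions are dense, because $u\mapsto1/u$ is a diffeomorphism of $\mathcal N$. Hence $\mathcal T=0$.

If $n\ge3$, then $\mathcal T(\|\cdot-a\|)$ is constant for $7/2<\|a\|<4$. By analyticity it is constant for all planar $a$ with $|a|>3$. By (5.3) with $\zeta=u/a$, it equals

$$\sum_{i,j}b_ib_j\,\mathcal T(u^i\bar u^j)\,|a|\,a^{-i}\bar a^{-j}.$$

The term $(i,j)$ has degree $1-i-j$ in $|a|$ and angular frequency $j-i$. These pairs are distinct, and none equals $(0,0)$. Hence $\mathcal T$ annihilates all polynomials, and again $\mathcal T=0$. The claim follows from the Hahn–Banach theorem.

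*Step 4: The family.* Let $P^*=\|u-u^0\|^{10}$ if $n=2$, and $P^*=u_2^4+\|u-u^0\|^{10}$ if $n\ge3$. By density, every Taylor polynomial of degree nine at $u^0$ is attained in $\mathcal V$. We can therefore approximate $P^*$ in $C^{10}(\mathcal N)$ by members of $\mathcal V$ that have the same Taylor polynomial as $P^*$. This gives $P\in\mathcal V$ with

$$|P-P^*|\le\tfrac12\|u-u^0\|^{10}\qquad\text{on }\mathcal N.$$

For small $\nu>0$, the function $\Phi=\Phi^0+\nu P$ still has a positive density. It vanishes at $u^0$, is positive elsewhere in $\Omega$, and tends to infinity with $R$.

Choose coordinates $z=(s,y)$ near $u^0$ as follows. If $n=2$, let $s$ be the polar angle and $y=(R-1)\big(\Phi^0/(R-1)^4\big)^{1/4}$. If $n\ge3$, let $s=u_1-1$ and $y=\nu^{1/4}u_2$. In these coordinates, $\Phi-y^4$ is smooth and lies between two positive multiples of $\|z\|^{10}$. Its Taylor series thus begins with a positive definite form of degree ten. On a sufficiently small disc $\Delta$ we obtain a chart $\chi$ for which $\Phi$ satisfies (A2) and $J(\Phi\circ\chi)=y^4$.

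Choose a linear map $\theta\mapsto P_\theta\in\mathcal V$ with $J(P_\theta\circ\chi)=\theta$. For small $\tau$, the family $\Phi+P_\theta$ has positive densities and is admissible. ∎

### 5.2. From range differences to pseudoranges.

A heavily weighted group of anchors near the origin forces the bias to follow the distance to the origin. This turns pseudoranges into range differences. For $n\ge3$ the same group confines $x$ to the plane. For $n=2$ the constraint $r\ge0$ confines $x$ to $\Omega$.

*Proof of Proposition 5.1.* We first allow weights in the LS objective. Let $f$ denote the weighted objective minimized over $r$, where $r\ge0$ if $n=2$ and $r\in\mathbb R$ if $n\ge3$. Put $X(z)=(\chi(z),0)$ and $x^0=X(0)$. Statements about $v$ are void when $n=2$.

*Step 1: A weighted constellation.* Take the family (5.2) and add an anchor at the origin, with weight $1$ and offset $-3/4$. Since $D_0=0$, this adds only a constant.

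Let $\mathcal B=\{0\}$ if $n=2$. If $n\ge3$, let $\mathcal B=\{\pm\eta e_j:3\le j\le n\}$, where $e_j$ are the coordinate vectors. Denote by $\rho(x)$ and $V(x)$ the mean and the variance of $\|x-b\|$ over $b\in\mathcal B$, and put

$$\hat g_\theta(x)=\sum_iw_i\big(\|x-a_i\|-\rho(x)-\delta_i(\theta)\big)^2 .$$

On the plane, $V=0$, and $\rho$ equals $R$ if $n=2$ and $\sqrt{R^2+\eta^2}$ if $n\ge3$. Fix $\eta>0$ so small that the restriction of $\hat g_\theta$ to the plane is admissible.

For $n\ge3$ we have $\nabla_v^2V(u,0)=\frac{2\eta^2}{(n-2)\rho^2}I\succ0$. Choose $\varrho>0$ so small that

$$Z=\chi(\Delta)\times\{\|v\|\le\varrho\}$$

contains no anchor and $\nabla_v^2V\succ0$ on $Z$.

Give $a_i$ the weight $w_i$ and the pseudorange $\delta_i(\theta)+3/4$. Give the points of $\mathcal B$ equal weights of total $1/\kappa$, and the common pseudorange $3/4-\kappa\bar\delta$, where $\bar\delta=\sum_iw_i\delta_i(\theta)$. For small $\kappa>0$, all pseudoranges are nonnegative and one of them is zero. Their weighted mean is $3/4$ for every $\theta$.

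With $\zeta=\rho(x)-3/4+\kappa\bar\delta-r$, the weighted objective equals

$$\frac{V(x)+\zeta^2}\kappa+\sum_iw_i\big(\|x-a_i\|-\rho(x)-\delta_i-\kappa\bar\delta+\zeta\big)^2. \tag{5.4}$$

The differences $\|x-a_i\|-\rho(x)$ are bounded. The minimum of (5.4) over $r\in\mathbb R$ is therefore attained at $\zeta=O(\kappa)$ and equals

$$V(x)/\kappa+\hat g_\theta(x)+O(\kappa). \tag{5.5}$$

The error is uniform on $\mathbb R^n\times\Theta$, and on $Z$ the same bound holds for its derivatives of order at most ten.

We claim that the following hold for small $\kappa$ and all $\theta\in\Theta$.

(P1) $Z$ contains no anchor, and the optimal $r$ is positive on $Z$.

(P2) $f_\theta(x)-f_\theta(x^0)$ is bounded below by a positive constant, independent of $\theta$, for $x\notin\operatorname{int}Z$.

(P3) The restriction of $f_\theta$ to the plane satisfies (A2) and (A3).

(P4) $\nabla_v^2f_\theta\succ I$ on $Z$.

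Property (P1) holds because $\rho\ge9/10$ on $Z$. Properties (P3) and (P4) then follow from (5.5).

For $n=2$, property (P2) follows on $\Omega$ from (5.5) and (A1). Outside $\Omega$, the constraint $r\ge0$ gives $\zeta\le-1/4+O(\kappa)$, so (5.4) is at least of order $1/\kappa$.

For $n\ge3$, compactify $\mathbb R^n$ by adding a point at infinity in each direction. Differences of distances extend continuously, and hence so do $V$ and $\hat g_\theta$. The extension of $V$ vanishes exactly on the closure of the plane. By (A1), the function $\hat g_\theta-\hat g_\theta(x^0)$ is positive at all zeros of $V$ outside $\operatorname{int}Z$. Compactness and (5.5) give (P2).

Fix a rational $\kappa$ for which (P1)–(P4) hold. These properties survive small changes of the anchors, weights, and pseudoranges, and the addition of anchors of small weight. Indeed, the residuals at the optimal $r$ are bounded uniformly in $x$, so $f_\theta$ changes little in the supremum norm. On $Z$ it is a smooth function of $x$ and of all the data.

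*Step 2: Removing the weights.* Let $M_0$ be a common denominator of the weights, and let $m_1$ be $M_0$ times their sum. Write $m=jm_1+j'$ with $0\le j'<m_1$, and put $M=jM_0$. Replace each anchor of weight $w$ by $Mw$ copies, and add $j'$ anchors at the origin with pseudorange $3/4$.

We now have $m$ anchors, and the weighted objective is $F_d/M$. The added anchors have total weight $j'/M\to0$, so (P1)–(P4) hold for all large $m$. The mean pseudorange is still $3/4$, so the optimal $r$ at $X(z)$ is $r_z$.

*Step 3: Controlling the normal derivative.* This step is needed only for $n\ge3$. At present $\nabla_vf_\theta(X(z))=0$ by symmetry, but this will fail for nearby constellations.

The Taylor polynomials of degree nine in two variables form a space of dimension $55$. There are points $p_1,\dots,p_{55}\in\mathbb R^2$, arbitrarily close to the origin, such that the Taylor polynomials at $u^0$ of the functions

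$$h_l(u)=(\|u-p_l\|^2+\eta^2)^{-1/2}$$

form a basis of this space. Otherwise a nonzero differential operator with constant coefficients would annihilate $(\|u\|^2+\eta^2)^{-1/2}$ on an open set, and by analyticity on $\mathbb R^2$. This is impossible, since the Fourier transform of that function is a nonzero multiple of $e^{-\eta\|\xi\|}/\|\xi\|$.

For each $j\ge3$, move $55$ copies of the pair $\pm\eta e_j$ to the positions $p_l\pm\eta e_j$. This preserves the symmetry and, if the $p_l$ are small, properties (P1)–(P4).

Now add a number $t_{lj}$ to the pseudorange of $p_l+\eta e_j$, and subtract it from that of $p_l-\eta e_j$. The mean pseudorange is unchanged. On $Z$, the function $f$ changes by a constant plus

$$-\frac2M\sum_{l,j}t_{lj}\big(\|x-p_l-\eta e_j\|-\|x-p_l+\eta e_j\|\big).$$

On the plane this expression vanishes, and its derivative in the direction $e_j$ is $(4\eta/M)\sum_lt_{lj}h_l(u)$.

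Let $J'f$ be the Taylor polynomial of degree nine, including the constant term, of $z\mapsto\nabla_vf(X(z))$. We have shown that the numbers $t_{lj}$ can be chosen as linear functions of a parameter $\theta'$ so that $J'f_{\theta,\theta'}=\theta'$. Restrict $\theta'$ to a ball $\Theta'$ about the origin of small radius $\tau'$. The data vectors $d(\theta,\theta')$ then lie in $\mathcal D(\bar d)$ for some $\bar d$.

*Step 4: Matching a given polynomial.* Let $\mathcal O$ be a small open neighborhood of the present constellation. We use the same data vectors for all constellations in $\mathcal O$. If first $\tau'$ and then $\mathcal O$ are small enough, the following hold throughout $\mathcal O\times\Theta\times\Theta'$:

- properties (P1)–(P4), with the derivatives in (A2) lying between $10!\,c_2$ and $10!\,C_2$ for fixed $c_2,C_2>0$;
- the bound $\|J'f_{\theta,\theta'}-\theta'\|<\tau'$;
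- any prescribed positive bound on the $C^{10}(\Delta)$ norm of $\nabla_vf(X(\cdot))$.

Fix a constellation in $\mathcal O$ and $q\in\mathcal Q_\tau$. By (A3) and $\|Jq-y^4\|\le\tau$, the continuous map

$$(\theta,\theta')\mapsto\big(\theta+Jq-J(f_{\theta,\theta'}\circ X),\ \theta'-J'f_{\theta,\theta'}\big)$$

sends $\Theta\times\Theta'$ into itself. By Brouwer's theorem it has a fixed point. For the corresponding $d$ and $f$, we have $J(f\circ X)=q-q(0)$ and $J'f=0$.

Put $\beta_0=f(x^0)-q(0)$. Taylor's theorem gives

$$c_2\|z\|^{10}\le f(X(z))-\beta_0-q(z)\le C_2\|z\|^{10}\qquad(z\in\Delta). \tag{5.6}$$

If the prescribed bound above is small enough, it also gives $\|\nabla_vf(X(z))\|^2\le c_2\|z\|^{10}$ on $\Delta$. By (P4), every point $(\chi(z),v)\in Z$ then satisfies

$$f(\chi(z),v)\ge f(X(z))-\tfrac12\|\nabla_vf(X(z))\|^2\ge\beta_0+q(z)\ge\beta_0 .$$

Outside $Z$, property (P2) gives $f>f(x^0)\ge\beta_0$. Hence $\beta=M\beta_0$ is a lower bound as required. Finally, (5.1) follows from (5.6), and (i) follows from (P1). ∎

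### 5.3. Proof of Theorem 2.2.

Take a constellation in the set $\mathcal O$ of Proposition 5.1, and an $\varepsilon$-accurate formulation of size $k$. By decreasing $c$, we may assume that $\varepsilon$ is small. Put $h=\varepsilon^{1/10}$. For $z=(s,y)\in[-1,1]^2$, let $z_h=(hs,h^2y)\in\Delta$ and

$$A(z)=\operatorname{diag}\big(Y(X(z_h),r_{z_h}),\,1\big)\in\mathbb S_+^{k+1}.$$

For $q\in\mathcal Q_\tau$, define $q_h(s,y)=h^8q(s/h,y/h^2)$. This multiplies the coefficient of $s^iy^j$ by $h^{8-i-2j}\le1$ and leaves $y^4$ unchanged. Thus $q_h\in\mathcal Q_\tau$.

Let $d$ and $\beta$ be given by Proposition 5.1 for $q_h$. By (2.1), the affine function $\mathcal L_d-\beta+\varepsilon$ is nonnegative on $\mathcal S$. Lemma 2.3 provides $B(q)\in\mathbb S_+^{k+1}$ with

$$Mh^8\langle A(z),B(q)\rangle=\mathcal L_d\big(Y(X(z_h),r_{z_h})\big)-\beta+\varepsilon .$$

By (2.1) and (5.1), the right-hand side equals

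$$Mq_h(z_h)+O(h^{10})=Mh^8\big(q(z)+O(h^2)\big),$$

uniformly in $z$, $q$, and the constellation. So (4.1) holds with error $O(\varepsilon^{1/5})$, and Theorem 4.1 gives $k+1\ge c'\varepsilon^{-1/30820}$ for some $c'>0$.

For $n\ge3$, the number $\beta$ remains a lower bound when $r$ is unconstrained, so the same argument applies to that problem. An exact formulation is $\varepsilon$-accurate for every $\varepsilon>0$, and therefore cannot exist. ∎

## 6. Concluding remarks.

The SLS and LS problems differ sharply with respect to SDP formulations in the sense of Definition 2.1. The SLS problem has an exact formulation of size $n+3$ for every constellation. For the LS problem, on an open set of large constellations in each dimension $n\ge2$, the least size of an $\varepsilon$-accurate formulation lies between two positive powers of $1/\varepsilon$. This is not caused by failure of attainment: by (P1) and (P2), the instances used in the proof attain their minimum, away from the anchors and with positive bias.

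The theorem is a worst-case, asymptotic statement. The hard instances have large residuals and the exponent is very small, so there is no conflict with the good performance of relaxations at low noise. The theorem does not cover SDPs whose constraints depend on the pseudoranges, and it makes no claim about circle fitting, where $d=0$ is fixed.

It remains to find the optimal exponent and the least number of satellites for which an exact formulation can fail to exist. We have also not settled the planar problem with an unconstrained bias.

## Appendix. Proof of Lemma 4.2.

We use the Sobolev norms $\|\psi\|_\alpha^2=\int(1+\omega^2)^\alpha|\hat\psi(\omega)|^2d\omega$, with the unitary Fourier transform. The following gain of half a derivative is the classical estimate behind velocity averaging [9].

**LEMMA A.1.** *Let $(\psi_\lambda)_{\lambda\in[0,1]}$ be a measurable family of functions on $\mathbb R$, let $\alpha\ge0$, and let $\xi$ be uniformly distributed on $[-1,1]$. Then*

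$$\mathbb E_\xi\Big\|\int_0^1\psi_\lambda(\cdot+\lambda\xi)\,d\lambda\Big\|_{\alpha+1/2}^2\le4\int_0^1\|\psi_\lambda\|_\alpha^2\,d\lambda .$$

*Proof.* The Fourier transform of the integral is $\int_0^1\hat\psi_\lambda(\omega)e^{i\omega\lambda\xi}d\lambda$. By the Cauchy–Schwarz inequality, and by Plancherel's theorem in the variable $\xi$, its mean square is at most

$$\min(1,\pi/|\omega|)\int_0^1|\hat\psi_\lambda(\omega)|^2d\lambda.$$

It remains to note that $(1+\omega^2)^{1/2}\min(1,\pi/|\omega|)\le4$. ∎

We apply this estimate fourteen times, to nested regions of increasing length and bounded width.

*Proof of Lemma 4.2.* Extend the functions in $U$ by zero to $\mathbb R^2$. Since they are step functions, all quantities below are measurable.

*Step 1: The averages.* Let $\xi_1,\dots,\xi_{14}$ be independent and uniformly distributed on $[-1,1]$. For $j=1,\dots,14$, define lengths, slopes, and vectors by

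$$l_j=L^{j-15},\qquad \mu_0=0,\qquad \mu_j=\mu_{j-1}+\xi_j/l_j,\qquad w_j=l_j\,(1,\mu_{j-1}).$$

For $p\in\mathbb R^2$, define linear maps $\Gamma_j(p)$ on $U$ by

$$\Gamma_0(p)\varphi(t)=\mathbf 1_{\{|t|\le15\}}\,\varphi\big(p+(0,t)\big),$$

$$\Gamma_j(p)\varphi(t)=\int_0^1\big(\Gamma_{j-1}(p+\lambda w_j)\varphi\big)(t+\lambda\xi_j)\,d\lambda .$$

The function $\Gamma_j(p)\varphi$ depends only on the restriction of $\varphi$ to $p+S_j$, where

$$S_0=\{0\}\times[-15,15],\qquad S_j=S_{j-1}+[0,1]\,w_j .$$

Note that $w_j$, $S_j$, and $\Gamma_{j-1}$ do not depend on $\xi_j$. Let $\Lambda_j(p)$ be the least constant such that

$$\|\Gamma_j(p)\varphi\|_{j/2}\le\Lambda_j(p)\sup_{p+S_j}|\varphi|\qquad\text{for all }\varphi\in U.$$

*Step 2: The recursion.* Fix $p$ and $\xi_1,\dots,\xi_{j-1}$. Restrict $U$ to $p+S_j$ and give it the supremum norm. By Auerbach's lemma, this space has a basis $(\varphi_\nu)$ of at most $K$ functions of norm one, in which every function of norm at most one has coefficients in $[-1,1]$. Therefore

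$$\Lambda_j(p)^2\le K\sum_\nu\|\Gamma_j(p)\varphi_\nu\|_{j/2}^2 .$$

The basis does not depend on $\xi_j$. Moreover, $p+\lambda w_j+S_{j-1}\subset p+S_j$ for $\lambda\in[0,1]$. Lemma A.1 thus gives

$$\mathbb E_{\xi_j}\Lambda_j(p)^2\le4K^2\int_0^1\Lambda_{j-1}(p+\lambda w_j)^2\,d\lambda. \tag{A.1}$$

We have $\Lambda_0^2\le30$, and $\Lambda_0$ vanishes outside $[-3N,3N]\times[-H-15,H+15]$. Integrating (A.1) over $p$ and iterating, we obtain

$$\mathbb E\int_{\mathbb R^2}\Lambda_{14}(p)^2\,dp\le CK^{28}NH .$$

Fix $\xi_1,\dots,\xi_{14}$, with $\xi_1\ne0$, for which the integral satisfies this bound.

*Step 3: The line.* The rectangle $[-N,N]\times[-NL^{14},NL^{14}]$ has area $2NH/25$. By averaging, it contains a point $p_0=(s_0,y_0)$ such that the points $p_i=p_0+i\,(1,\mu_{14})$ satisfy

$$\sum_{i=1}^N\Lambda_{14}(p_i)^2\le CNK^{28}. \tag{A.2}$$

Put $\ell(s)=y_0+\mu_{14}(s-s_0)$ and $G_i=\Gamma_{14}(p_i)$. Since $|\mu_{14}|\le2L^{14}$, we have $|\ell|\le9NL^{14}$ on $[-3N,3N]$. Also $|s_i|\le2N$. Hence $T_i\subset\mathcal R$.

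*Step 4: The three properties.* Unwinding the recursion, and using $w_j+(0,\xi_j)=l_j(1,\mu_j)$, we find

$$G_i\varphi(t)=\int_{[0,1]^{14}}\mathbf 1_{\{|t+\sum_j\lambda_j\xi_j|\le15\}}\ \varphi\Big(p_i+(0,t)+\sum_j\lambda_jl_j(1,\mu_j)\Big)\,d\lambda. \tag{A.3}$$

This proves (a).

For $|t|\le1$ the indicator in (A.3) equals one. Furthermore,

$$\sum_jl_j\le\frac2L,\qquad l_j|\mu_j-\mu_{14}|\le\sum_{j'>j}L^{j-j'}\le\frac2L .$$

These inequalities prove (b).

They also give $l_j|\mu_{j-1}-\mu_{14}|\le2$. Consequently $|y-\ell(s)|\le15+28$ on $p_i+S_{14}$, so $p_i+S_{14}\subset T_i$. By (A.2),

$$\|G_i\varphi\|_7\le C\sqrt N\,K^{14}\sup_{T_i}|\varphi|.$$

Since $\xi_1\ne0$ and $\varphi$ is a step function, dominated convergence in (A.3) shows that $G_i\varphi$ is continuous. The Sobolev inequality $\sup|\psi^{(6)}|\le C\|\psi\|_7$ now shows that $G_i\varphi\in C^6(\mathbb R)$ and proves (c). ∎
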